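# The Price of a Worst-Case Guarantee for Pre-Calculated Projections in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Huo proposed to speed up distance-based statistics by replacing the Euclidean norm on $\mathbb R^p$ with a sum of $n$ absolute projections. They choose the directions to minimize the worst-case error, and they compare the result with Monte Carlo by the mean squared error. We show that these two criteria conflict in high dimensions. Let $p\to\infty$, allow arbitrary nonnegative weights, and require a worst-case relative error of at most $\delta$, where $\sqrt{p/n}\ll\delta\le 1/2$. If $p^j\ll n\delta\ll p^{j+1}/\log^{2j+2}p$ for a fixed integer $j\ge1$, then the least mean squared error is $(\tau_j+o(1))/n$, with an explicit constant $\tau_j$. Two consequences hold for $n=p^{\alpha+o(1)}$ with a fixed non-integer $\alpha>2$. Minimax directions miss the least mean squared error by a factor bounded away from one. Directions with asymptotically least mean squared error are worse than random directions in the worst case, by a power of $p$. The lower bound is a version of the Welch bound for nearly isometric projections. A construction with equal weights attains it.

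## 1 Introduction

Many test statistics are sums of pairwise distances. One example is the energy statistic (Székely and Rizzo, 2004) of two samples in $\mathbb R^p$:
$$
\frac{2}{n_1n_2}\sum_{i,l}\|X_i-Y_l\|-\frac1{n_1^2}\sum_{i,l}\|X_i-X_l\|-\frac1{n_2^2}\sum_{i,l}\|Y_i-Y_l\|.
$$
For $m$ univariate observations, such sums take $O(m\log m)$ operations (Huo and Székely, 2016; Huang and Huo, 2017). A multivariate sum reduces to $n$ univariate ones through an approximation
$$
\|v\|\approx C_n\sum_{i=1}^n|u_i^Tv|. \tag{1}
$$
Huang and Huo (2017) draw the unit vectors $u_i$ at random. Yu and Huo (2019) calculate them in advance, and their work involves two criteria.

- **C1.** The directions are *chosen* to minimize the largest error of (1) over unit vectors $v$.
- **C2.** The directions are *compared* with Monte Carlo through the mean squared error of (1) over unit vectors $v$.

Yu and Huo give the solutions of C1 for $p=2$ and for $n=p$. They obtain an advantage under C2 for $p=2$, and they observe one in simulations with $p\le11$. This paper asks how large that advantage can be in high dimensions.

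Let $n=p^\alpha$ with a fixed non-integer $\alpha>1$, and let $p\to\infty$. Monte Carlo has mean squared error $(\tau_0+o(1))/n$, where $\tau_0>\tau_1>\cdots$ are explicit constants. Under C2 alone, the best constant is $\tau_{\lfloor\alpha\rfloor}$. We prove that no solution of C1 does better than $\tau_{\lfloor(\alpha+1)/2\rfloor}$. In the other direction, directions that are optimal under C2 have worst-case error above $1/p$, however large $\alpha$ is. Random directions have worst-case error $O(p^{-(\alpha-1)/2})$. Theorem 1 gives the trade-off between these extremes: with a tolerance $\delta$ on the worst case, the best constant is decided by the product $n\delta$.

**Remark:** *The lower bounds hold for all directions and all nonnegative weights. They therefore apply to the global optimum of C1, and a better optimization algorithm cannot avoid them.*

Each criterion has its own literature. For fixed $p$ and nonnegative weights, the best worst-case error has order $n^{-(p+2)/(2p-2)}$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). For growing $p$, the bound $O(\sqrt{p/n})$ for random projections goes back to Figiel et al. (1977) and Gordon (1985). To lower the mean squared error of projection methods, one may use independent orthonormal bases (Rowland et al., 2019), whose variance is computed by Petrovic et al. (2026). One may also use quasi-Monte Carlo points, as in Hertrich et al. (2024), who observe that the advantage shrinks as the dimension grows. Kuperberg (2006) and Dillon (2025) construct small cubature formulas of fixed degree in high dimensions. Errors that change in steps at integer powers of the dimension also occur in random feature regression (Ghorbani et al., 2021). We know of no earlier result on the trade-off between C1 and C2. The new ingredients here are Theorems 2 and 4, and the tools they borrow are credited where they appear.

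Section 2 formulates the problem and states the main theorem. Section 3 gives the lower bounds, and Section 4 gives the matching construction. Section 5 compares the resulting methods with Monte Carlo, and Section 6 concludes. The proofs are in the appendix (Section 7).

Throughout, $p\ge3$ is the dimension and $n$ is the number of directions. The uniform probability measure on $S^{p-1}$ is $\sigma$. We write $Z$ for a standard normal variable and $g$ for a standard normal vector in $\mathbb R^p$. The relation $a\ll b$ means $a/b\to0$ as $p\to\infty$. The letter $A$ denotes an absolute constant and $A_k$ a constant depending only on $k$; their values may change from line to line.

## 2 Problem formulation

A *rule* $U$ consists of unit vectors $u_1,\dots,u_n\in\mathbb R^p$ and weights $c_1,\dots,c_n\ge0$, not all zero. Put $\|v\|_U=\sum_ic_i|u_i^Tv|$, and define
$$
W(U)=\max_{\|v\|=1}\big|\|v\|_U-1\big|,\qquad \mathrm{MSE}(U)=\int(\|v\|_U-1)^2\,d\sigma(v).
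$$
The minimax problem of Yu and Huo is to minimize $W$ over rules with equal weights. We study
$$
M(n,p,\delta)=\inf\{\mathrm{MSE}(U):\ U\text{ has }n\text{ directions},\ W(U)\le\delta\}. \tag{2}
$$

For a unit vector $v$, let
$$
\kappa=\int|u^Tv|\,d\sigma(u)=\frac{\sqrt{2/\pi}}{\mathbb E\|g\|},\qquad
\mu_k=\int(u^Tv)^{2k}d\sigma(u)=\frac{(2k-1)!!}{p(p+2)\cdots(p+2k-2)}\le\frac{(2k-1)!!}{p^k}. \tag{3}
$$
Since $\operatorname{Var}\|g\|\le1$, the number $\rho_p=2/(\pi p\kappa^2)$ lies in $[1-1/p,1]$. In particular, $1/\kappa\le\sqrt{\pi p/2}$.

We call a rule *standard* if all its weights equal $1/(n\kappa)$. The Monte Carlo rule is the standard rule with independent uniform directions. It satisfies
$$
n\,\mathbb E\,\mathrm{MSE}=\frac1{p\kappa^2}-1\longrightarrow\frac\pi2-1,\qquad \mathbb E\,W\le6\sqrt{p/n}. \tag{4}
$$
The second bound is classical and is recalled in (9) below.

Our constants come from the expansion
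$$
K(t)=\sqrt{1-t^2}+t\arcsin t=1+\sum_{k\ge1}a_kt^{2k},\qquad a_k=\frac{4^{1-k}}{2k(2k-1)}\binom{2k-2}{k-1},
$$
which holds for $|t|\le1$. Set $\tau_j=\sum_{k>j}a_k$. Thus
$$
\tau_0=\frac\pi2-1,\qquad\tau_1=\frac\pi2-\frac32,\qquad\tau_2=\frac\pi2-\frac{37}{24},\qquad \tau_j\sim\frac{j^{-3/2}}{6\sqrt\pi}\quad(j\to\infty).
$$

**Theorem 1.** *Fix an integer $j\ge1$. Let $p\to\infty$, and let $n=n(p)$ and $\delta=\delta(p)$ satisfy*
$$
\sqrt{p/n}\ll\delta\le\frac12,\qquad p^j\ll n\delta\ll\frac{p^{j+1}}{\log^{2j+2}p}.
$$
*Then*
$$
n\,M(n,p,\delta)\longrightarrow\tau_j .
$$
*The limit is the same if (2) is restricted to standard rules.*

The analysis starts from a decomposition of the mean squared error. For a rule $U$, put
$$
w_i=\frac{c_i}{\sum_lc_l},\qquad S=\kappa\sum_ic_i=\int\|v\|_U\,d\sigma(v),\qquad
\Delta_k(U)=\sum_{i,l}w_iw_l(u_i^Tu_l)^{2k}-\mu_k .
$$

**Lemma 1.** *Every rule satisfies*
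$$
\mathrm{MSE}(U)=(S-1)^2+\rho_pS^2\sum_{k\ge1}a_k\Delta_k(U), \tag{5}
$$
*and for every $k\ge1$,*
$$
\Delta_k(U)\ge\max\{0,\ 1/n-\mu_k\}. \tag{6}
$$

The inequality $\Delta_k\ge0$ is the real form of the Welch bound (Welch, 1974; Sidelnikov, 1974). Random directions have $\mathbb E\Delta_k=(1-\mu_k)/n$. A rule can therefore improve on the Monte Carlo constant only by making some $n\Delta_k$ smaller than one.

## 3 Lower bounds

### 3.1 A Welch bound for nearly isometric projections

Inequality (6) keeps $n\Delta_k$ from falling below $1-o(1)$ when $n\ll p^k$. The next theorem shows that a worst-case guarantee essentially replaces $n$ by $n\delta$ in this condition.

**Theorem 2.** *Let $k\ge1$ and $0<\delta\le1/2$. Every rule with $n$ directions and $W(U)\le\delta$ satisfies*
$$
n\Delta_k(U)\ \ge\ 1-A_k\log^{2k}(1/\delta)\,\frac{n\delta+\sqrt p}{p^k}.
$$

To see the reason, take equal weights and consider the inner products of all the directions with one of them, $u_l$. The vector $u_l$ itself contributes $1/n$ to their $2k$-th moment. If $\Delta_k$ is to vanish, the other directions must compensate, so their moment must fall short of $\mu_k$ by a fraction of order $p^k/n$. The absolute value grows only linearly, so in $\|v\|_U$ the single term from $u_l$ cannot make up for this shortfall. The shortfall then appears as an error at vectors $v$ that are correlated with $u_l$.

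The worst-case error does not control high moments from above. The proof therefore needs a one-sided comparison between powers and smoothed absolute values. Define
$$
\Phi(y)=\sqrt{\pi/2}\;\mathbb E\big|Z+\sqrt{2y}\big|,\qquad y\ge0 .
$$

**Lemma 2.** *For integers $D\ge k\ge1$, there are $s_0,\dots,s_D\in[0,1/2]$ and real numbers $\gamma_0,\dots,\gamma_D$ with $\sum_l|\gamma_l|\le A_kD^{2k}$ such that $h(y)=\sum_l\gamma_l\Phi(s_ly)$ satisfies*
$$
0\le y^k-h(y)\le A_kD^k2^{-D}\sum_{r=0}^k\frac{y^{D+1+r}}{(D+1+r)!}\qquad\text{for all }y\ge0 .
$$

### 3.2 Consequences for the two criteria

Write $tU$ for the rule $U$ with all its weights multiplied by $t>0$. For equal weights, this amounts to choosing the constant $C_n$ in (1) again.

**Theorem 3.** *Fix an integer $j\ge0$ and a number $B\ge1$. Let $p\to\infty$ with $p\le n\le p^B$, $0<\delta\le1/2$ and $n\delta\ll p^{j+1}/\log^{2j+2}p$. If the rules $U=U(p)$ have $n$ directions and $W(U)\le\delta$, then for any $t=t(p)>0$,*
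$$
\liminf_{p\to\infty}\ n\,\mathrm{MSE}(tU)\ge\tau_j .
$$

Yu and Huo mention evenly distributed points on the sphere as possibly relevant to their problem. Theorem 2 limits what spherical designs can achieve there. We say that a rule *comes from a $2k$-design* if $\sum_iw_iP(u_i)=\int P\,d\sigma$ for every homogeneous polynomial $P$ of degree $2k$.

**Corollary 1.** *Fix an integer $k\ge1$ and a number $B\ge1$. There is $c=c(k,B)>0$ such that, for all large $p$, every rule that comes from a $2k$-design with $n\le p^B$ points has*
$$
W(U)\ge\frac{c\,p^k}{n\log^{2k}p}.
$$

If $n\le p^{2k-1-\varepsilon}$ for a fixed $\varepsilon>0$, this exceeds the Monte Carlo bound in (4) by a power of $p$.

## 4 A construction that attains the lower bound

We first find a block of $O(p^j)$ directions with a small mean squared error. We then use many copies of it to reduce the worst-case error.

### 4.1 One block

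**Lemma 3.** *Fix an integer $j\ge1$ and $\eta\in(0,1)$. There is $\Lambda=\Lambda(j,\eta)\ge1$ with the following property. For all large $p$, there is a standard rule $U_0$ with directions $z_1,\dots,z_{n_0}$ such that*
$$
n_0\le\Lambda p^j,\qquad n_0\,\mathrm{MSE}(U_0)\le\tau_j+\eta,
$$
*and*
$$
\frac1{n_0}\sum_az_az_a^T\preceq\frac\Lambda p\,I. \tag{7}
$$

For $j=1$, an orthonormal basis will do. For larger $j$, we combine two existing techniques. One is the use of BCH codes to thin a convolution of two-point distributions (Kuperberg, 2006; see also Victoir, 2004). The other is the variance analysis of randomized orthogonal arrays (Owen, 1994). Lemma 3 gives no small worst-case error. By Theorem 3, a block of this size with small $\eta$ cannot have one that decays like a power of $p$.

### 4.2 From one block to $n$ directions

The classical estimate for an average of $R$ random rotations of a norm gives a worst-case error of order $R^{-1/2}$ in this setting (Bourgain et al., 1988; Schmuckenschläger, 1991). To match Theorem 2, we need order $1/R+\sqrt{p/n}$. We obtain it by perturbing each direction independently after the rotation.

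Fix $\theta\in(0,1)$. For a unit vector $z$, put $x=z+\theta g/\sqrt p$ and $b=\mathbb E\|x\|$. The number $b$ does not depend on $z$. Define a probability measure $\Pi_z$ on $S^{p-1}$ by
$$
\int\phi\,d\Pi_z=\frac1b\,\mathbb E\big[\|x\|\,\phi(x/\|x\|)\big]. \tag{8}
$$

**Algorithm 1** (Rotate and perturb)

*Input:* unit vectors $z_1,\dots,z_{n_0}$, an integer $n\ge n_0$, and $\theta\in(0,1)$.

1. Put $R=\lfloor n/n_0\rfloor$, and draw independent Haar orthogonal matrices $Q_1,\dots,Q_R$.
2. Given these matrices, draw one direction from $\Pi_{Q_rz_a}$ for each pair $(r,a)$, independently.
3. Draw the remaining $n-Rn_0$ directions independently from $\sigma$.

*Output:* the standard rule $U$ on these $n$ directions.

**Theorem 4.** *Let $U_0$ be a standard rule whose directions satisfy (7) for some $\Lambda\ge1$, and put $\nu=n_0\,\mathrm{MSE}(U_0)$. The output of Algorithm 1 satisfies*
$$
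n\,\mathbb E\,\mathrm{MSE}(U)\le(1+\theta^2)\nu+2\theta^2+\frac{2n_0}n,\qquad
\mathbb E\,W(U)\le\frac A\theta\left(\sqrt{\frac{(1+\nu)p}n}+\frac{\Lambda n_0}n\right).
$$

The perturbation gives the expected error of a block a bounded Hessian. This permits a second-order concentration argument, in the spirit of Bobkov et al. (2017). Together, Lemma 3 and Theorem 4 give the upper bound in Theorem 1.

**Theorem 5.** *Fix an integer $j\ge1$ and $\eta\in(0,1)$. There is $C=C(j,\eta)$ such that, for all $p\ge C$ and $n\ge Cp^j$, some standard rule with $n$ directions satisfies*
$$
\mathrm{MSE}(U)\le\frac{\tau_j+\eta}n,\qquad W(U)\le C\left(\sqrt{\frac pn}+\frac{p^j}n\right).
$$

## 5 Comparison with Monte Carlo

We now describe the two ends of the trade-off.

**Corollary 2.** *Fix a non-integer $\alpha>1$, and let $p\to\infty$ with $n=p^{\alpha+o(1)}$. Put $J=\lfloor\alpha\rfloor$ and $J'=\lfloor(\alpha+1)/2\rfloor$.*

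*(a) The least mean squared error over all rules is $(\tau_J+o(1))/n$.*

*(b) Rules with $W(U)=O(\sqrt{p/n})$ satisfy $\liminf n\,\mathrm{MSE}(tU)\ge\tau_{J'}$ for all $t=t(p)>0$. This includes every solution of the minimax problem of Yu and Huo. For each $\eta>0$ and large $p$, some standard rules with $W(U)=O(\sqrt{p/n})$ have $n\,\mathrm{MSE}(U)\le\tau_{J'}+\eta$.*

*(c) Rules with $\limsup n\,\mathrm{MSE}(U)<\tau_{J-1}$ satisfy $W(U)\ge p^{J-\alpha-o(1)}$. This includes all rules that attain (a). If $\alpha>2$, some standard rules attain (a) with $W(U)=p^{J-\alpha+o(1)}$.*

For $\alpha>2$ we have $J>(\alpha+1)/2>J'$. Minimax directions then miss the least mean squared error by a factor of at least $\tau_{J'}/\tau_J-o(1)$. The ratio $\tau_{J'}/\tau_J$ exceeds one and tends to $2^{3/2}$ as $\alpha\to\infty$. In the same range, the worst-case error in (c) exceeds that of Monte Carlo by a power of $p$.

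The table lists the limiting factors $\tau_0/\tau_J$ and $\tau_0/\tau_{J'}$ by which the Monte Carlo mean squared error can be reduced. Its entries are evaluations of these formulas, not simulation results.

| Exponent in $n=p^\alpha$ | Best gain over all rules | Upper bound on the gain of minimax directions |
|---|---|---|
| $1<\alpha<2$ | 8.06 | 8.06 |
| $2<\alpha<3$ | 19.6 | 8.06 |
| $3<\alpha<4$ | 34.3 | 19.6 |
| $4<\alpha<5$ | 51.7 | 19.6 |

## 6 Conclusion

With polynomially many directions in high dimensions, pre-calculation reduces the Monte Carlo mean squared error by at most a constant factor. A worst-case guarantee can lower that factor, and Theorem 1 gives its exact limit under the stated conditions on $n$ and $\delta$.

Three questions remain open. We have not determined the limit in the transition windows, where $n\delta$ lies between constant multiples of $p^j/\log^{2j}p$ and $p^j$. We have not shown that exact minimax solutions attain the bound in Corollary 2(b). Finally, the proof of Theorem 2 needs nonnegative weights, and we do not know whether signed weights can avoid the trade-off.

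## 7 Appendix

This section proves Lemma 1 (Section 7.1), Lemma 2 (7.2), Theorem 2 (7.3), Theorem 3 and Corollary 1 (7.4), Lemma 3 (7.5 and 7.6), Theorem 4 (7.7 and 7.8), Theorems 5 and 1 (7.9), and Corollary 2 (7.10). We use four published facts.

**F1** (Gaussian identities). If $Z,Z'$ are jointly standard normal with correlation $t$, then $\mathbb E|Z||Z'|=(2/\pi)K(t)$. If a square-integrable function $\phi$ has orthonormal Hermite coefficients $\hat\phi_k$, then $\mathbb E\phi(Z)\phi(Z')=\sum_k\hat\phi_k^2t^k$.

**F2** (Weil's bound; Lidl and Niederreiter, 1997, Theorem 5.38). If $q$ is a power of two and $P\in\mathbb F_q[x]$ has odd degree $d$, then $\big|\sum_{x\in\mathbb F_q}(-1)^{\operatorname{Tr}P(x)}\big|\le(d-1)\sqrt q$.

**F3** (Mueller and Weissler, 1982). Every Lipschitz function $\phi$ on $S^{p-1}$ satisfies
$$
\int\phi^2\log\phi^2\,d\sigma-\int\phi^2d\sigma\,\log\!\int\phi^2d\sigma\le\frac2{p-1}\int\|\nabla_{S}\phi\|^2d\sigma,
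$$
where $\nabla_S$ is the spherical gradient.

**F4** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $u_1,\dots,u_n$ be independent random unit vectors, and let $\omega_i$ be uniform signs, independent of each other and of the vectors. Then
$$
\mathbb E\max_{\|v\|=1}\Big|\sum_i\big(|u_i^Tv|-\mathbb E|u_i^Tv|\big)\Big|\le4\,\mathbb E\Big\|\sum_i\omega_iu_i\Big\|\le4\sqrt n. \tag{9}
$$

### 7.1 Proof of Lemma 1

The length and the direction of $g$ are independent. Hence F1 gives, for unit vectors $u,u'$,
$$
\int|u^Tv|\,|u'^Tv|\,d\sigma(v)=\frac2{\pi p}K(u^Tu').
$$
Integrating over $u$ and $u'$ shows that $\rho_p(1+\sum_ka_k\mu_k)=1$. Summing over the directions of the rule gives
$$
\int\|v\|_U^2\,d\sigma=\rho_pS^2\sum_{i,l}w_iw_lK(u_i^Tu_l)=S^2+\rho_pS^2\sum_{k\ge1}a_k\Delta_k .
$$
Adding $1-2S$ proves (5).

Expanding the square shows that
$$
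\Delta_k=\Big\|\sum_iw_iu_i^{\otimes2k}-\int u^{\otimes2k}d\sigma(u)\Big\|^2\ge0 .
$$
Keeping only the terms $i=l$ in the definition gives $\Delta_k\ge\sum_iw_i^2-\mu_k\ge1/n-\mu_k$. ∎

### 7.2 Proof of Lemma 2

For $x\ge0$, the derivative of $\mathbb E|Z+x|$ is $\mathbb P(|Z|\le x)$. It follows that $\Phi(0)=1$ and $\Phi'(y)=\int_0^1e^{-yr^2}dr$. Thus $\Phi$ extends to an entire function, and for $i\ge1$ and $y\ge0$,
$$
0\le(-1)^{i-1}\Phi^{(i)}(y)\le1,\qquad\Phi^{(i)}(0)=\frac{(-1)^{i-1}}{2i-1}. \tag{10}
$$

Take the increasing nodes $s_l=(1-\cos(l\pi/D))/4$ for $0\le l\le D$. Let $\ell_0,\dots,\ell_D$ be their Lagrange basis polynomials, and put
$$
\gamma_l=(-1)^{k-1}(2k-1)\,\ell_l^{(k)}(0).
$$

We use the following observation twice. If a monic polynomial of degree $d$ has only nonnegative real roots, then its $i$-th derivative at zero has sign $(-1)^{d-i}$. Here and below, a quantity of a given sign may vanish.

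*Size of the coefficients.* The denominator $\prod_{i\ne l}(s_l-s_i)$ of $\ell_l$ has sign $(-1)^{D-l}$. Hence $\ell_l^{(k)}(0)$ has sign $(-1)^{k+l}$. The Chebyshev polynomial $T_D$ satisfies $T_D(1-4s)=\sum_l(-1)^l\ell_l(s)$. Therefore
$$
\sum_l|\ell_l^{(k)}(0)|=4^kT_D^{(k)}(1)=4^k\prod_{i=0}^{k-1}\frac{D^2-i^2}{2i+1}\le4^kD^{2k}.
$$

*The remainder.* Fix $y\ge0$ and put $f(s)=\Phi(sy)$. The interpolation remainder formula is
$$
f(s)-\sum_lf(s_l)\ell_l(s)=\Omega(s)G(s),
$$
where $\Omega(s)=\prod_{l=0}^D(s-s_l)$ and $G(s)$ is the divided difference $f[s_0,\dots,s_D,s]$. Differentiate $k$ times at zero and use (10). This gives
$$
y^k-h(y)=(-1)^{k-1}(2k-1)\sum_{r=0}^k\binom kr\Omega^{(k-r)}(0)\,G^{(r)}(0). \tag{11}
$$

By the mean value theorem for divided differences,
$$
G^{(r)}(0)=\frac{r!\,f^{(D+1+r)}(\zeta_r)}{(D+1+r)!}\qquad\text{for some }\zeta_r\in[0,1/2].
$$
By (10), this number has sign $(-1)^{D+r}$ and absolute value at most $r!\,y^{D+1+r}/(D+1+r)!$. The number $\Omega^{(k-r)}(0)$ has sign $(-1)^{D+1-k+r}$ and absolute value at most $(D+1)^{k-r}2^{-(D+1-k+r)}$.

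Every product in the sum (11) therefore has sign $(-1)^{k-1}$, which gives the lower bound. The bounds on the absolute values give the upper bound. ∎

### 7.3 Proof of Theorem 2

Since $S$ is the mean of $\|v\|_U$ on the sphere, $|S-1|\le\delta$. Hence, for every $v\in\mathbb R^p$,
$$
\big|\,\|v\|_U/S-\|v\|\,\big|\le\frac{2\delta}{1-\delta}\|v\|\le4\delta\|v\|.
$$
Multiplying by $\kappa$ gives
$$
\Big|\sum_iw_i|u_i^Tv|-\int|u^Tv|\,d\sigma(u)\Big|\le4\delta\int|u^Tv|\,d\sigma(u). \tag{12}
$$

Fix an index $l$, and define $y(u)=p(u^Tu_l)^2/2$. By (3), for every integer $r\ge1$,
$$
\int y^r\,d\sigma=(p/2)^r\mu_r\le\frac{(2r-1)!!}{2^r}\le r!. \tag{13}
$$

For $s\in[0,1/2]$, apply (12) to the random vector $v=g+\sqrt{sp}\,u_l$ and take expectations. For each unit vector $u$, we have $\mathbb E|u^Tv|=\sqrt{2/\pi}\,\Phi(sy(u))$. Also $\int\Phi(sy)\,d\sigma\le5/4$, because $\Phi(y)\le1+y$ and $\int y\,d\sigma=1/2$. We obtain
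$$
\Big|\sum_iw_i\Phi(sy(u_i))-\int\Phi(sy)\,d\sigma\Big|\le5\delta. \tag{14}
$$

Take $h$ from Lemma 2 with $D=k+\lceil\log_2(1/\delta)\rceil$. Then $2^{-D}\le\delta$ and $D\le A_k\log(1/\delta)$. Use (14) at each node, and then use the upper bound in Lemma 2 together with (13). This gives
$$
\sum_iw_ih(y(u_i))\ \ge\ \int h(y)\,d\sigma-A_kD^{2k}\delta\ \ge\ (p/2)^k\mu_k-A_kD^{2k}\delta. \tag{15}
$$

Each term $w_i\,[y(u_i)^k-h(y(u_i))]$ is nonnegative, by the lower bound in Lemma 2. We keep only the term $i=l$, for which $y(u_l)=p/2$. The triangle inequality gives $\Phi(y)\le1+\sqrt{\pi y}$, so $|h(p/2)|\le A_kD^{2k}\sqrt p$. Thus
$$
\sum_iw_i\big[y(u_i)^k-h(y(u_i))\big]\ge w_l\big[(p/2)^k-A_kD^{2k}\sqrt p\,\big]. \tag{16}
$$

Add (15) and (16), and divide by $(p/2)^k$:
$$
\sum_iw_i(u_i^Tu_l)^{2k}-\mu_k\ \ge\ w_l\Big(1-\frac{A_kD^{2k}\sqrt p}{p^k}\Big)-\frac{A_kD^{2k}\delta}{p^k}.
$$
If the factor in parentheses is negative, the theorem follows from $\Delta_k\ge0$. Otherwise, multiply by $w_l$, sum over $l$, and use $\sum_lw_l^2\ge1/n$. ∎

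### 7.4 Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Replace $\delta$ by $\max\{\delta,p^{-B}\}$. The hypotheses still hold, since $np^{-B}\le1$, and now $\log(1/\delta)\le B\log p$. Theorem 2 gives $\liminf n\Delta_k\ge1$ for every fixed $k>j$. All $\Delta_k$ are nonnegative, so by Fatou's lemma the quantity
$$
T=\rho_p\sum_{k\ge1}a_k\,n\Delta_k
$$
satisfies $\liminf T\ge\tau_j$. Rescaling the weights changes $S$ but does not change $T$. Hence (5) gives
$$
n\,\mathrm{MSE}(tU)\ge\min_{S\in\mathbb R}\big[n(S-1)^2+S^2T\big]=\frac{nT}{n+T}. \tag{17}
$$
The right side increases with $T$, and $n\to\infty$. The claim follows. ∎

*Corollary 1.* The design property gives $\Delta_k=0$, so $n\ge1/\mu_k$ by (6). Let $A_k$ be the constant of Theorem 2, and put
$$
c=\frac1{2A_kB^{2k}},\qquad\delta=\frac{cp^k}{n\log^{2k}p}.
$$
For large $p$ we have $p^{-B}\le\delta\le1/2$. If $W(U)\le\delta$, Theorem 2 would give $0\ge1/2-o(1)$, a contradiction. ∎

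### 7.5 A proposition needed for Lemma 3

For $F:\{\pm1\}^N\to\mathbb R$, write $F(\xi)=\sum_T\hat F(T)\prod_{t\in T}\xi_t$, where $T$ runs over the subsets of $\{1,\dots,N\}$.

**Proposition 1.** *Fix $j\ge1$ and let $N$ be large. Let $q$ be the power of two with $4N\le q<8N$, and put $n_0=q^j$. There are $n_0$ random vectors $\xi^{(a)}$, each uniform on $\{\pm1\}^N$, such that every $F$ satisfies*
$$
\operatorname{Var}\sum_aF(\xi^{(a)})\le(1+A_jN^{-1/2})\,n_0\sum_{|T|>2j}\hat F(T)^2 .
$$

*Proof.* For $a\in\mathbb F_q^j$, let
$$
\chi_a(x)=(-1)^{\operatorname{Tr}(a_1x+a_2x^3+\dots+a_jx^{2j-1})}.
$$
Choose a uniformly random sequence $x_1,\dots,x_N$ of distinct nonzero field elements. Independently, choose independent uniform signs $\omega_1,\dots,\omega_N$. Put $\xi^{(a)}_t=\omega_t\chi_a(x_t)$. Each $\xi^{(a)}$ is then uniform.

Let $X_T=\sum_a\prod_{t\in T}\chi_a(x_t)$. This is the sum of a character of the additive group $\mathbb F_q^j$, so $X_T\in\{0,n_0\}$. Averaging over the signs first gives
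$$
\operatorname{Var}\sum_aF(\xi^{(a)})=\sum_{T\ne\emptyset}\hat F(T)^2\,\mathbb EX_T^2=n_0\sum_{T\ne\emptyset}\hat F(T)^2\,\mathbb EX_T .
$$

If $X_T\ne0$, then $\sum_{t\in T}x_t^r=0$ for all odd $r\le2j-1$. By squaring, the same holds for all $1\le r\le2j$. The Vandermonde determinant rules this out when $1\le|T|\le2j$, so those sets contribute nothing.

For $|T|=k>2j$, we have $\mathbb EX_T=1+\sum_{a\ne0}E_k(a)$. Here $E_k(a)$ is the average of $\prod_{x\in I}\chi_a(x)$ over the $k$-element subsets $I$ of $\mathbb F_q\setminus\{0\}$. Fix $a\ne0$, and put $s=\sum_{x\ne0}\chi_a(x)$. By F2, $|s|\le2j\sqrt q$. Multiplying each product by $s$ and averaging gives
$$
sE_k=(q-1-k)E_{k+1}+kE_{k-1},\qquad E_0=1,\qquad E_1=\frac s{q-1}.
$$

By induction, $|E_k|\le A_jq^{-k/2}$ for $k\le2j+2$. For $k\le N\le q/4$ and large $q$, we have $|s|+k\le q-1-k$. Hence $|E_{k+1}|\le\max\{|E_k|,|E_{k-1}|\}$ in this range. It follows that $|E_k|\le A_jq^{-j-1/2}$ for all $2j<k\le N$. There are fewer than $q^j$ nonzero values of $a$, so $\mathbb EX_T\le1+A_jq^{-1/2}$. ∎

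### 7.6 Proof of Lemma 3

For $j=1$, take an orthonormal basis. Then $n_0=p$, $S=1$, $\Delta_1=0$, and $\Delta_k\le1/p$ for all $k$. By (5), $p\,\mathrm{MSE}\le\tau_1$. Condition (7) holds with $\Lambda=1$.

Now let $j\ge2$.

*The random block.* Let $Y$ be a sum of $L$ independent uniform signs, divided by $\sqrt L$. The central limit theorem and the equality of the second moments give a coupling of $Y$ and $Z$ with
$$
d_L^2:=\mathbb E(Y-Z)^2\longrightarrow0\qquad(L\to\infty).
$$
We will fix $L$ in terms of $j$ and $\eta$. Put $N=pL$.

Given $\xi\in\{\pm1\}^N$, split its coordinates into $p$ groups of size $L$. Let $y_i$ be the sum of the $i$-th group, divided by $\sqrt L$. Draw $g_i$ from the conditional law of $Z$ given $Y=y_i$, independently over $i$, and put $z=g/\|g\|$. If $\xi$ is uniform, the pairs $(y_i,g_i)$ are independent copies of $(Y,Z)$. Thus $g$ is standard normal and $z$ has law $\sigma$.

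Apply this procedure to each $\xi^{(a)}$ of Proposition 1, with conditionally independent draws. We obtain directions $z_a$, whose number satisfies $p^2\le n_0\le(8Lp)^j$.

Let $\phi\in L^2(\sigma)$, and put $F(\xi)=\mathbb E[\phi(z)\mid\xi]$. Let $P$ be any polynomial in $\xi$ of degree at most $2j$. The conditional variance formula and Proposition 1 give
$$
\begin{aligned}
\frac1{n_0}\operatorname{Var}\sum_a\phi(z_a)&\le\mathbb E(\phi(z)-F)^2+(1+A_jN^{-1/2})\,\mathbb E(F-P)^2\\
&\le(1+A_jN^{-1/2})\,\mathbb E\big(\phi(z)-P(\xi)\big)^2 .
\end{aligned} \tag{18}
$$
The last step holds because $\phi(z)-F$ is orthogonal to every function of $\xi$.

*The mean squared error.* Fix a unit vector $v$, and take $\phi(z)=|z^Tv|/\kappa$, which has mean one. Let $H$ be the Hermite expansion of $\sqrt{\pi/2}\,|t|$ truncated at degree $2j$, and take $P=H(y^Tv)$. We compare $\phi(z)$ with $P$ in three steps.

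First, (3) and the independence of $z$ and $\|g\|$ give
$$
\mathbb E\big(\phi(z)-\sqrt{\pi/2}\,|g^Tv|\big)^2=\frac{\pi}{2p}\operatorname{Var}\|g\|\le\frac\pi{2p}.
$$
Second, F1 gives
$$
\mathbb E\big(\sqrt{\pi/2}\,|g^Tv|-H(g^Tv)\big)^2=\tau_j .
$$
Third, $\mathbb E(g^Tv-y^Tv)^2=d_L^2$, and the even moments of $y^Tv$ are at most those of $Z$. Since
$$
(H(s)-H(t))^2\le A_j|s-t|(1+|s|+|t|)^{4j-1},
$$
the Cauchy–Schwarz inequality gives $\mathbb E(H(g^Tv)-H(y^Tv))^2\le A_jd_L$.

These bounds do not depend on $v$. Inserting them in (18) and integrating over $v$ gives
$$
n_0\,\mathbb E\,\mathrm{MSE}(U_0)\le(1+A_jN^{-1/2})\Big(\sqrt{\tau_j}+\sqrt{\pi/(2p)}+\sqrt{A_jd_L}\Big)^2 .
$$
Fix $L$ so that the right side is at most $\tau_j+\eta/2$ for all large $p$. By Markov's inequality, $n_0\,\mathrm{MSE}(U_0)\le\tau_j+\eta$ with probability at least $(\eta/2)/(\tau_j+\eta)\ge\eta/4$.

*The covariance.* Put $\Sigma=n_0^{-1}\sum_az_az_a^T$. Apply (18) with $P=0$ to each entry of $zz^T$, and sum over the entries. For large $p$,
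$$
\mathbb E\|\Sigma-I/p\|_F^2\le\frac2{n_0}\le\frac2{p^2}.
$$
Thus $\Sigma\preceq(1+4/\sqrt\eta)\,I/p$ outside an event of probability at most $\eta/8$. Some realization has both properties, and we may take $\Lambda=\max\{(8L)^j,\,1+4/\sqrt\eta\}$. ∎

### 7.7 A proposition needed for Theorem 4

The following inequality is known (Aida et al., 1994; Bobkov and Götze, 1999). We include its short proof.

**Proposition 2.** *If $h$ is $\Gamma$-Lipschitz on $S^{p-1}$ and $0\le t\le(p-1)/(4\Gamma^2)$, then*
$$
\log\int e^{th^2}d\sigma\le2t\int h^2d\sigma .
$$

*Proof.* Put $\Psi(t)=\log\int e^{th^2}d\sigma$ and $c=2\Gamma^2/(p-1)$. Applying F3 to $e^{th^2/2}$ gives $t\Psi'-\Psi\le ct^2\Psi'$. This says that $(1/t-c)\Psi(t)$ is nonincreasing for $t>0$. Its limit at zero is $\int h^2d\sigma$. Finally, $1/t-c\ge1/(2t)$ in the stated range. ∎

### 7.8 Proof of Theorem 4

*Step 1: the smoothed error of a block.* For $x\in\mathbb R^p$ and $s\in\mathbb R$, define
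$$
e(x)=\frac1\kappa\sum_a|z_a^Tx|-n_0\|x\|,\qquad f(x)=\frac1b\,\mathbb E\,e\Big(x+\frac{\theta g}{\sqrt p}\Big),\qquad\psi(s)=\mathbb E\Big|s+\frac{\theta Z}{\sqrt p}\Big| .
$$
The function $e$ is homogeneous of degree one, with $\int e\,d\sigma=0$ and $\int e^2d\sigma=n_0\nu$. By Jensen's inequality, $1\le b\le\sqrt{1+\theta^2}$.

If $x$ has law $\sigma$ and is independent of $g$, then $x+\theta g/\sqrt p$ is rotation invariant with mean squared length $1+\theta^2$. Hence
$$
\int f\,d\sigma=0,\qquad\int f^2d\sigma\le\int\mathbb E\,e\Big(x+\frac{\theta g}{\sqrt p}\Big)^2d\sigma(x)=(1+\theta^2)n_0\nu. \tag{19}
$$

Differentiating the Gaussian density gives the Euclidean gradient
$$
\nabla f(x)=\frac{\sqrt p}{b\theta}\,\mathbb E\Big[e\Big(x+\frac{\theta g}{\sqrt p}\Big)g\Big].
$$
The coordinates of $g$ are orthonormal in $L^2$. Bessel's inequality and (19) therefore give
$$
\int\|\nabla f\|^2d\sigma\le\frac{2p\,n_0\nu}{\theta^2}. \tag{20}
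$$

Since $\kappa\|x\|=\int|u^Tx|\,d\sigma(u)$, we can also write
$$
f(x)=\frac1{b\kappa}\Big[\sum_a\psi(z_a^Tx)-n_0\int\psi(u^Tx)\,d\sigma(u)\Big].
$$
We have $0\le\psi''\le\sqrt{2p/\pi}/\theta$ and $1/\kappa\le\sqrt{\pi p/2}$. By (7), the Hessian of $f$ is a difference of two positive semidefinite matrices, each at most $(\Lambda n_0/\theta)I$. Its operator norm is thus at most
$$
\Gamma=\Lambda n_0/\theta,
$$
and so $\|\nabla f\|$ is $\Gamma$-Lipschitz.

*Step 2: decomposition of the error.* If $u$ has law $\Pi_z$ and $v$ is a unit vector, then (8) gives
$$
\mathbb E|u^Tv|=\frac{\psi(z^Tv)}b,\qquad\mathbb Eu=\frac zb,\qquad\mathbb E\|u-z\|^2=2-\frac2b\le\theta^2. \tag{21}
$$
For unit $v$, we therefore have $n(\|v\|_U-1)=X(v)+Y(v)$, where
$$
X(v)=\sum_{r=1}^Rf(Q_r^Tv),\qquad Y(v)=\frac1\kappa\sum_{i=1}^n\Big(|u_i^Tv|-\mathbb E\big[|u_i^Tv|\,\big|\,Q_1,\dots,Q_R\big]\Big).
$$
Given the matrices, the terms of $Y(v)$ are independent and centered.

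*Step 3: the mean squared error.* The terms of $X(v)$ are independent and centered. By (19),
$$
\mathbb EX(v)^2=R\int f^2d\sigma\le n(1+\theta^2)\nu .
$$
Consider a term of $Y$ whose direction $u$ is drawn from $\Pi_z$. Its conditional variance is at most $\kappa^{-2}\,\mathbb E((u-z)^Tv)^2$. By (21), the integral of this quantity over $v$ is at most $\theta^2/(p\kappa^2)\le2\theta^2$. There are fewer than $n_0$ other terms, each with variance at most $1/(p\kappa^2)\le2$. Since $\mathbb E[X(v)Y(v)]=0$, the first assertion of the theorem follows.

*Step 4: increments of $X$.* We differentiate along great circles, as in the Maurey–Pisier argument (Pisier, 1986). Let $(x,x')$ be a uniformly random orthonormal pair. Given $x$, the vector $x'$ is uniform on the unit sphere of $x^\perp$. The moment bound (3), in dimension $p-1$, gives
$$
\mathbb E\exp\big(\lambda\nabla f(x)^Tx'\big)\le\int\exp\Big(\frac{\lambda^2\|\nabla f\|^2}{2(p-1)}\Big)d\sigma .
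$$
Put $\lambda_0=p/(3\Gamma)$. For $|\lambda|\le\lambda_0$, we have $\lambda^2/(2(p-1))\le(p-1)/(4\Gamma^2)$. Proposition 2 and (20) then give
$$
\mathbb E\exp\big(\lambda\nabla f(x)^Tx'\big)\le\exp\big(4\lambda^2n_0\nu/\theta^2\big). \tag{22}
$$

Join two distinct unit vectors $v,v'$ by a shortest unit-speed geodesic $x(t)$, $0\le t\le d$. Then
$$
X(v')-X(v)=\int_0^d\sum_r\nabla f\big(Q_r^Tx(t)\big)^TQ_r^T\dot x(t)\,dt .
$$
For each $t$, the pairs $(Q_r^Tx(t),Q_r^T\dot x(t))$ are independent uniform orthonormal pairs. Jensen's inequality in $t$ and (22) show that, with $V=4n\nu/\theta^2$,
$$
\mathbb E\exp\Big(\lambda\,\frac{X(v')-X(v)}d\Big)\le e^{V\lambda^2}\qquad(|\lambda|\le\lambda_0). \tag{23}
$$

*Step 5: the worst-case error.* Suppose that $N$ random variables each satisfy the bound in (23). The expected maximum of their absolute values is then at most
$$
\inf_{0<\lambda\le\lambda_0}\Big(\frac{\log(2N)}\lambda+V\lambda\Big)\le2\sqrt{V\log(2N)}+\frac{\log(2N)}{\lambda_0}. \tag{24}
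$$

For $l\ge0$, choose a Euclidean $2^{1-l}$-net $\mathcal N_l$ of the sphere with at most $2^{(l+1)p}$ points, where $\mathcal N_0=\{v_0\}$. For $l\ge1$, link each point of $\mathcal N_l$ to a nearest point of $\mathcal N_{l-1}$. Each link has geodesic length at most $A2^{-l}$.

Every net point is joined to $v_0$ by one link at each level up to its own. The union of the nets is dense, and $X$ is continuous. Applying (24) at each level gives
$$
\mathbb E\max_v|X(v)-X(v_0)|\le A\sum_{l\ge1}2^{-l}\Big(\sqrt{Vpl}+\frac{pl}{\lambda_0}\Big)\le\frac A\theta\big(\sqrt{\nu np}+\Lambda n_0\big).
$$
Since $\int X\,d\sigma=0$, we have $\max_v|X(v)|\le2\max_v|X(v)-X(v_0)|$.

Finally, (9), applied conditionally on the matrices, gives $\mathbb E\max_v|Y(v)|\le4\sqrt n/\kappa\le6\sqrt{np}$. Adding the two bounds and dividing by $n$ proves the second assertion. ∎

### 7.9 Proofs of Theorems 5 and 1

*Theorem 5.* Take the block from Lemma 3 with $\eta/4$ in place of $\eta$, so that $\nu\le\tau_j+\eta/4\le1$. Run Algorithm 1 with $\theta^2=\eta/24$. If $n\ge16n_0/\eta$, Theorem 4 gives
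$$
n\,\mathbb E\,\mathrm{MSE}(U)\le\tau_j+\frac\eta2,\qquad\mathbb E\,W(U)\le C'\Big(\sqrt{\frac pn}+\frac{p^j}n\Big),
$$
where $C'$ depends only on $j$ and $\eta$. By Markov's inequality, $n\,\mathrm{MSE}(U)\le\tau_j+\eta$ with probability at least $\eta/4$. The event $W(U)>(8/\eta)\,\mathbb EW(U)$ has probability at most $\eta/8$. Some realization therefore satisfies both claims. ∎

*Theorem 1.* For large $p$, the hypotheses give
$$
p\le n=\frac{(n\delta)^2}{n\delta^2}\le p^{2j+1}.
$$
Theorem 3 then gives $\liminf nM\ge\tau_j$.

Fix $\eta\in(0,1)$. We have $n\gg p^j$ and $\sqrt{p/n}+p^j/n\ll\delta$. For large $p$, the standard rule of Theorem 5 is thus admissible in (2). Hence $\limsup nM\le\tau_j+\eta$, also for the infimum over standard rules. Let $\eta\to0$. ∎

### 7.10 Proof of Corollary 2

(a) Since $n\gg p^J$, Theorem 5 gives the upper bound. For $k>J$ we have $n\mu_k\to0$, so (6) gives $\liminf n\Delta_k\ge1$. The lower bound follows as in (17).

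(b) By (4), every minimax solution has $W\le6\sqrt{p/n}$. If $\delta$ is a constant multiple of $\sqrt{p/n}$, then $n\delta=p^{(\alpha+1)/2+o(1)}$. Since $\alpha$ is not an integer, $J'<(\alpha+1)/2<J'+1$. Theorem 3 with $j=J'$ gives the lower bound. Since $p^{J'}/n\ll\sqrt{p/n}$, Theorem 5 with $j=J'$ gives the required rules.

(c) Suppose that $W(U)\le p^{J-\alpha-\varepsilon}$ along a subsequence, for some $\varepsilon>0$. Theorem 3 with $j=J-1$ then gives $\liminf n\,\mathrm{MSE}(U)\ge\tau_{J-1}$ along that subsequence, which contradicts the hypothesis.

If $\alpha>2$, then $J>(\alpha+1)/2$. The tolerance $\delta=p^J(\log p)/n$ therefore satisfies the hypotheses of Theorem 1 with $j=J$. That theorem supplies standard rules that attain (a) with $W(U)\le p^{J-\alpha+o(1)}$. ∎
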